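# Consistent k-Clustering by Lazy Reclustering

Claude

*Autonomous unpublished manuscript*

## Abstract

When points arrive online, a clustering must be revised from time to time to stay accurate, and each revision has a price. Lattanzi and Vassilvitskii (2017) proved that $O(k^2\log^4 n)$ center changes suffice to maintain a constant approximation for $k$-median, $k$-medoids and related objectives. We give a short proof of this theorem. The algorithm keeps its centers until a fresh offline solution beats them by a constant factor. The analysis pairs new points with old ones to show that every such switch can be charged to a doubling, either of the optimal cost or of the size of one of $k$ clusters. The algorithm is deterministic, uses no sketch, and makes $O(k^2\log^2 n)$ changes. The same proof covers every monotone symmetric norm.

## 1. Introduction

An online algorithm must act before it has seen its whole input, and in the classical model it can never undo an action. For clustering this is too much to ask: with exactly $k$ clusters and permanent decisions, no bounded competitive ratio is possible (Liberty et al., 2016). At the other extreme, solving the problem again after each arrival gives good clusterings, but may replace every center at every step.

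### 1.1. Consistency

Lattanzi & Vassilvitskii (2017) proposed to require a good solution at all times and to count the center changes needed to keep one. Their setting is a stream of $n$ points from a metric space whose aspect ratio is polynomial in $n$. The objective $\mathsf{cost}_p$ sums the $p$-th powers of the distances from points to centers, and an offline constant approximation algorithm $\mathcal A$ is given.

Their main result (Theorem 5.6) is an online algorithm with the following guarantee. For every constant $p\ge1$, with probability $1-O(1/n)$, the solution has $\mathsf{cost}_p$ within $\alpha^p$ of optimal at all times, for a constant $\alpha$, and the total number of center changes is $O(k^2\log^4 n)$.

### 1.2. Our Contributions

We prove this guarantee, in the same model, with probability one and with $O(k^2\log^2 n)$ changes (Section 5). We do so by replacing their algorithm with a simpler one. Their algorithm already runs $\mathcal A$ on all the points after every arrival, in order to estimate the optimal cost. We show that nothing else is needed: it is enough to adopt the output of $\mathcal A$ whenever it is much better than the current solution.

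The full proof consists of Lemma 3.2, Lemma 5.1 and Theorem 5.2. It uses only the triangle inequality and counting. With exhaustive search as $\mathcal A$ it depends on no outside result, and we cite an offline approximation algorithm only to get polynomial running time. Section 6 extends the result to other objectives.

### 1.3. Related Work

There are two main earlier routes to the theorem. The first compresses the stream. Lattanzi & Vassilvitskii (2017) extend the sketch of Meyerson (2001) to all $p$, run logarithmically many copies of it, reduce to a weighted instance, and track the weights. Fichtenberger et al. (2021) and Chan et al. (2025) obtain the stronger bound $k\cdot\mathrm{polylog}\,n$, which we do not match. They too compress the stream, and then need substantial further arguments.

The second route is the local search algorithm of Guo et al. (2021), which gives the simplest earlier proof we know. It is deterministic and already achieves $O(k^2\log^2 n)$ changes, so our contribution is the proof and not the bound. It also gives a better approximation constant and handles outliers. Its analysis, written for $p=1$, has four parts:

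- a locality gap theorem with additive error (their Theorem 5);
- a bound of $O(k\log n)$ times the optimum on the total cost that arrivals add to an evolving solution (Lemma 10);
- a summation lemma that converts this cost into a number of swaps (Lemma 11);
- a separate adaptation to centers chosen among the points that have arrived.

The first part plays the role of our black box $\mathcal A$. Our saving is in the rest. We never add up costs over time or follow an evolving solution. We compare one fixed solution at two moments, and then count doublings.

Our ingredients have precedents. Phases in which the optimum doubles go back at least to Charikar et al. (2004). Lattanzi & Vassilvitskii (2017) recluster when the weight of a sketch point doubles. We apply that idea to the clusters of a solution chosen in hindsight, in the spirit of Lemma 10 of Guo et al., and only in the analysis. Guo et al. also use a different lazy test to speed up their experiments. Finally, we owe to Braverman et al. (2016), who studied sliding windows, the device of comparing two stretches of a stream by matching their points inside clusters.

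## 2. Preliminaries

Let $X=\{x_1,\dots,x_n\}$ be a set of points with a metric $d$, scaled so that distances between distinct points lie in $[1,\Delta]$. Logarithms are in base 2.

A *center set* is a nonempty set $\mathfrak c\subseteq X$ of at most $k$ points. We write $d(x,\mathfrak c)=\min_{c\in\mathfrak c}d(x,c)$. The *clusters* of $\mathfrak c$ are the parts obtained by assigning each point of $X$ to a nearest center, with ties broken arbitrarily.

Fix $p\ge1$. For $Y\subseteq X$, define
$$\mathsf{cost}(Y,\mathfrak c)=\Big(\sum_{y\in Y}d(y,\mathfrak c)^p\Big)^{1/p},$$
and let $\mathsf{opt}(Y)$ be its minimum over center sets $\mathfrak c\subseteq Y$. The quantities $\mathsf{cost}_p$ and $\mathsf{opt}_p$ of Lattanzi & Vassilvitskii are the $p$-th powers of these, so our factor $\alpha$ is their factor $\alpha^p$. Taking the root lets us use the triangle inequality of the $\ell_p$ norm.

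An offline algorithm $\mathcal A$ is a *$\gamma$-approximation*, for $\gamma\ge1$, if on input $Y$ it returns a center set $\mathcal A(Y)\subseteq Y$ of cost at most $\gamma\,\mathsf{opt}(Y)$. If exactly $k$ centers are wanted, the output can be padded without increasing its cost.

Exhaustive search has $\gamma=1$. For constant $p$ and $\epsilon>0$, single-swap local search gives $\gamma=5p+\epsilon$ in deterministic polynomial time (Gupta & Tangwongsan, 2008, Theorem 3.2 and Section 1.1).

## 3. Consistency

Point $x_t$ arrives at time $t$, and $X_t=\{x_1,\dots,x_t\}$. Knowing only $X_t$, an online algorithm must output a center set $\mathfrak c_t\subseteq X_t$. We set $\mathfrak c_0=\emptyset$.

**Definition 3.1** (after Lattanzi & Vassilvitskii, 2017). *The sequence $\mathfrak c_1,\dots,\mathfrak c_n$ is $(\alpha,\beta)$-consistent if:*

*(i)* **Approximation.** *$\mathsf{cost}(X_t,\mathfrak c_t)\le\alpha\,\mathsf{opt}(X_t)$ for every $t$.*

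*(ii)* **Consistency.** *$\sum_{t=1}^n|\mathfrak c_t\setminus\mathfrak c_{t-1}|\le\beta$.*

The value $\mathsf{opt}(X_t)$ can decrease when a good center arrives. In the analysis we therefore use a standard substitute, which also allows centers that have not yet arrived:
$$L_t=\min\{\mathsf{cost}(X_t,\mathfrak c):\ \mathfrak c\subseteq X\text{ is a center set}\}.$$

**Lemma 3.2.** *The sequence $L_t$ is nondecreasing, and $L_t\le\mathsf{opt}(X_t)\le 2L_t$. For $t>k$ we have $1\le L_t\le n\Delta$.*

*Proof.* Monotonicity, $L_t\le\mathsf{opt}(X_t)$ and $L_t\le n\Delta$ are immediate. If $t>k$, then some point of $X_t$ is not a center, so $L_t\ge1$.

Finally, take a center set attaining $L_t$, and move each center $c$ to its nearest point $c'\in X_t$. Every $x\in X_t$ has $d(x,c')\le d(x,c)+d(c,c')\le2d(x,c)$. Hence $\mathsf{opt}(X_t)\le2L_t$. □

## 4. Warm up: A Single Cluster

The idea is already visible when $k=p=1$. Let $c$ be the center that $\mathcal A$ computes at time $s$. Take any time $t$ with $s<t\le2s$, and let $o$ be the optimal center for $X_t$. Pair each new point $x_{s+i}$ with the old point $x_i$. Then
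$$d(x_{s+i},c)\le d(x_{s+i},o)+d(x_i,o)+d(x_i,c).$$
Summing over the new points and adding the cost of the old ones gives
$$\mathsf{cost}(X_t,\{c\})\le 2\,\mathsf{cost}(X_s,\{c\})+\mathsf{opt}(X_t).$$
By Lemma 3.2 the right side is at most $(4\gamma+1)\,\mathsf{opt}(X_t)$. So a good center stays good until the number of points doubles.

## 5. Main Algorithm

We now treat general $k$ and $p$. We outline the argument, prove the pairing lemma, and then state and analyze the algorithm.

### 5.1. Main ideas

The algorithm reclusters only when its solution has become bad, so the approximation guarantee is automatic.

To count reclusterings, we cut time into phases in which $L_t$ varies by less than a factor of two. The best solution at the end of a phase is good throughout the phase, and we apply the pairing of Section 4 inside each of its $k$ clusters. It follows that a good solution can turn bad only after one of these clusters doubles in size. This happens $O(k\log n)$ times per phase. The algorithm never needs to know the phases or the clusters.

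### 5.2. Pairing new points with old points

**Lemma 5.1.** *Let $\mathfrak o$ be a center set and let $Y\subseteq Z\subseteq X$. Suppose that $|O\cap Z|\le2|O\cap Y|$ for every cluster $O$ of $\mathfrak o$. Then every center set $\mathfrak c$ satisfies*
$$\mathsf{cost}(Z,\mathfrak c)\le2\,\mathsf{cost}(Y,\mathfrak c)+2\,\mathsf{cost}(Z,\mathfrak o).$$

*Proof.* Each cluster has at most as many points in $Z\setminus Y$ as in $Y$. So there is an injection $\pi:Z\setminus Y\to Y$ that maps every point into its own cluster. Going from $x$ to $\pi(x)$ through their common center in $\mathfrak o$ gives
$$d(x,\mathfrak c)\le d(x,\mathfrak o)+d(\pi(x),\mathfrak o)+d(\pi(x),\mathfrak c).$$
Take $\ell_p$ norms over $x\in Z\setminus Y$. Since $\pi$ is injective,
$$\mathsf{cost}(Z\setminus Y,\mathfrak c)\le\mathsf{cost}(Z\setminus Y,\mathfrak o)+\mathsf{cost}(Y,\mathfrak o)+\mathsf{cost}(Y,\mathfrak c)\le 2\,\mathsf{cost}(Z,\mathfrak o)+\mathsf{cost}(Y,\mathfrak c).$$
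The claim follows because $\mathsf{cost}(Z,\mathfrak c)\le\mathsf{cost}(Y,\mathfrak c)+\mathsf{cost}(Z\setminus Y,\mathfrak c)$. □

### 5.3. The algorithm

> **Algorithm 1** Lazy reclustering
>
> **Input:** A stream $x_1,x_2,\dots$ and a $\gamma$-approximation $\mathcal A$.
>
> **Output:** Center sets $\mathfrak c_1,\mathfrak c_2,\dots$
>
> At each time $t\le k$, set $\mathfrak c_t\leftarrow X_t$. At each time $t>k$:
>
> 1. Compute $\mathfrak a_t\leftarrow\mathcal A(X_t)$.
> 2. If $\mathsf{cost}(X_t,\mathfrak c_{t-1})>8\gamma\,\mathsf{cost}(X_t,\mathfrak a_t)$, then *recluster*: set $\mathfrak c_t\leftarrow\mathfrak a_t$.
> 3. Otherwise set $\mathfrak c_t\leftarrow\mathfrak c_{t-1}$.

**Theorem 5.2.** *For every $p\ge1$ and every input, Algorithm 1 reclusters at most*
$$R=\big(1+\log(n\Delta)\big)\big(1+k\log(n+1)\big)$$
*times, and its output is $\big(8\gamma^2,\,k(R+1)\big)$-consistent.*

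*Proof.* For $t\le k$ the cost is zero. For $t>k$, both outcomes of the test give
$$\mathsf{cost}(X_t,\mathfrak c_t)\le8\gamma\,\mathsf{cost}(X_t,\mathfrak a_t)\le8\gamma^2\,\mathsf{opt}(X_t).$$
The first $k$ steps add at most $k$ centers in total, and each reclustering adds at most $k$. It remains to count the reclusterings.

Let *phase $j$* consist of the times $t>k$ with $2^j\le L_t<2^{j+1}$. By Lemma 3.2, each phase is an interval, and at most $1+\log(n\Delta)$ phases are nonempty. Fix a nonempty phase, let $T$ be its last time, and let $\mathfrak o$ be a center set attaining $L_T$. Every time $t$ in the phase satisfies
$$\mathsf{cost}(X_t,\mathfrak o)\le L_T\le2L_t.$$

Let $s<t$ be consecutive reclustering times in the phase. Then $\mathfrak c_{t-1}=\mathfrak a_s$, and Lemma 3.2 gives $\mathsf{cost}(X_s,\mathfrak a_s)\le2\gamma L_s\le2\gamma L_t$. We claim that some cluster $O$ of $\mathfrak o$ has
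$$|O\cap X_t|\ge2|O\cap X_s|+1.$$
Otherwise Lemma 5.1 applies with $Y=X_s$ and $Z=X_t$, and yields
$$\mathsf{cost}(X_t,\mathfrak c_{t-1})\le4\gamma L_t+4L_t\le8\gamma L_t\le8\gamma\,\mathsf{cost}(X_t,\mathfrak a_t).$$
The algorithm would then not have reclustered at time $t$. This proves the claim.

So from each reclustering in the phase to the next, one of the numbers $1+|O\cap X_t|$ at least doubles. There are at most $k$ such numbers. They never decrease and they lie in $[1,n+1]$, so each doubles at most $\log(n+1)$ times. The phase therefore contains at most $1+k\log(n+1)$ reclusterings. □

Taking $p$-th powers, we recover the theorem of Lattanzi & Vassilvitskii, with a smaller bound and no probability of failure.

**Corollary 5.3.** *Let $p\ge1$ be constant and let $\Delta$ be polynomial in $n$. There is a deterministic polynomial time online algorithm that makes $O(k^2\log^2 n)$ center changes and satisfies $\mathsf{cost}_p(X_t,\mathfrak c_t)\le\alpha^p\,\mathsf{opt}_p(X_t)$ at every time $t$, for a constant $\alpha$.*

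*Proof.* Run Algorithm 1 with the local search algorithm of Section 2 as $\mathcal A$, and take $\alpha=8\gamma^2$. □

Algorithm 1 uses neither $n$ nor $\Delta$. Theorem 5.2 therefore also holds for every prefix of the stream, with $n$ replaced by the length of the prefix.

## 6. Other Objectives

Let $f$ be a norm on $\mathbb R^n$ that is invariant under permuting coordinates and monotone on nonnegative vectors. Scale it so that $f(1,0,\dots,0)=1$. Redefine $\mathsf{cost}(Y,\mathfrak c)$ as the $f$-norm of the vector with entry $d(y,\mathfrak c)$ for each $y\in Y$ and zeros elsewhere. This family includes $k$-center and ordered $k$-median.

**Theorem 6.1.** *Theorem 5.2 holds for every such $f$, given a $\gamma$-approximation $\mathcal A$ for the corresponding objective.*

*Proof.* The proofs above use only these properties of the $\ell_p$ norm: it is a norm, it is monotone, it is invariant under permutations (when we reindex by $\pi$), and on nonnegative vectors it lies between the $\ell_\infty$ and $\ell_1$ norms. The first three hold for $f$ by assumption. The last follows from them and the scaling. □

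For $k$-center one can take $\gamma=2$ (Gonzalez, 1985). For general $f$, Chakrabarty & Swamy (2019, Theorem 9.1) give a polynomial time algorithm with an absolute constant $\gamma$, given an oracle that maximizes linear functions over the nonnegative part of the unit ball of $f$.

## 7. Conclusions and Future Work

We showed that reclustering only when necessary turns any offline approximation algorithm into a consistent online one. The reason is that a good solution stays good until the optimal cost or the size of an optimal cluster doubles.

Two questions remain. We do not know whether the bound of $O(k\log^2 n)$ reclusterings is tight for Algorithm 1, or whether $O(k\log n)$ holds. Also, we pay $k$ changes for each reclustering, and it would be interesting to reach the $k\cdot\mathrm{polylog}\,n$ bound of Fichtenberger et al. (2021) by an equally short argument.
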